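# A Short Proof of the MDL Optimality of Suzuki's Forest Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki extended the algorithm of Chow and Liu so that it returns a forest of minimum description length (MDL). This paper gives a short and complete proof of that theorem, including the optimality of the greedy edge selection, which is usually quoted from Kruskal. Given any competing model, we distribute the weights of the selected edges among the attributes so that each attribute receives at least what it gains from its parent in the competitor. The comparison needs no exchange of edges, no cut or cycle property, and no rank lemma. It covers ties, negative weights and unequal alphabet sizes.

## 1 INTRODUCTION

Our aim is to simplify the proof of the main result of Suzuki [1, Theorem 8]: among the Bayesian networks in which each attribute has at most one parent, a greedy algorithm finds one of least description length.

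Suppose that a database holds $n$ records with $R$ attributes each. Giving an attribute a parent improves the fit to the records, but there are then more conditional probabilities to describe. The MDL criterion of [1] scores a model $q$ by

$$l(q)=\mathcal H(q)+\frac{k(q)}{2}\log n, \tag{1}$$

where $\mathcal H(q)$ is the empirical entropy of the records under $q$ and $k(q)$ is the number of parameters. Chow and Liu [2] minimized the first term over spanning trees. Suzuki's algorithm minimizes the sum over forests.

A proof has two tasks. The first is a short calculation, which writes (1) as a constant minus a sum over the edges. The second is to show that greedy selection maximizes this sum. Appendix B of [1] carries out the first and leaves the second to the known correctness of Kruskal's algorithm [3]. Later accounts [4,5,6] also rely on that result.

The standard proofs for the second task are of three kinds.

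- *Exchange* [3,7]. One inserts a greedy edge into a competing tree, finds a suitable edge on the resulting cycle, and checks that the swap gives a tree that is no worse. The step is then iterated or applied to an extremal counterexample.
- *Counting* [8,9,10]. One first proves that a forest can be extended by an edge of any larger forest, or an equivalent rank formula. This is applied to initial segments of the sorted edges, and the counts are converted into a comparison of weights.
- *Duality* [10]. One writes the rank inequalities as a linear program and constructs a dual solution.

The proof below replaces these steps by one inequality for each attribute. A competing Bayesian network already comes with an order in which parents precede children. Each time the algorithm merges two groups of attributes, exactly one attribute stops being the earliest of its group, and we pay it the weight of the merging edge. An attribute cannot be the earliest of a group containing its parent. It has therefore been paid by the time the edge to its parent has been examined, and earlier edges weigh at least as much.

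The bookkeeping has precedents. Letting the earlier representative survive a merger is the elder rule of persistent homology [11], whose relation to Kruskal's algorithm is well known [12]. In cost allocation, Bird [13] assigns each edge of a rooted tree to its child. Our payments are essentially the order-dependent cost shares of Norde, Moretti and Tijs [14], which are among the obligation rules of [15]. The contribution here is to take the order *from the competitor*, so that the payments themselves prove optimality. We do not know an earlier proof in this form, although so short an argument about a classical algorithm may have been noticed before. The calculation for the first task is that of [1,2], and we repeat it in full. No cited result is used in the proofs.

## 2 DISCUSSION WITHOUT ASSUMING PROBABILITIES

### 2.1 MODELS AND THE ALGORITHM

Let $V=\{1,\dots,R\}$ be the set of nodes. Each pair of distinct nodes has a real weight $w(i,j)=w(j,i)$. The symbol $0$ stands for "no parent", and $w(0,j)=0$. We write $w(E)$ for the total weight of a set $E$ of pairs.

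**Definition 1** *A model is a map $q:V\to V\cup\{0\}$ for which there is a linear order $\prec$ on $V$ such that $q[j]\prec j$ whenever $q[j]\ne0$. Its edge set is*

$$E(q)=\bigl\{\{q[j],j\}: j\in V,\ q[j]\neq0\bigr\}.$$

Different nodes $j$ give different edges, because $j$ is the later end of its edge. Hence

$$w(E(q))=\sum_{j=1}^R w(q[j],j). \tag{2}$$

The following is the algorithm of [1], stated for general weights.

**Algorithm 1**

**begin**

1. Set $T:=\emptyset$, and divide $V$ into $R$ blocks of one node each.
2. List the pairs of positive weight in nonincreasing order of weight, breaking ties arbitrarily.
3. **for** each pair $\{i,j\}$ of the list, in turn, **do**: **if** $i$ and $j$ lie in different blocks, **then** merge these blocks and add $\{i,j\}$ to $T$.
4. Output $T$.

**end.**

### 2.2 OPTIMALITY FOR GENERAL WEIGHTS

**Theorem 1** *Let $T$ be the output of Algorithm 1. Then $w(E(q))\le w(T)$ for every model $q$, and $T$ is the edge set of some model.*

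(Appendix A contains the proof.)

**Example 1** *Take $R=4$ and the weights of [4, Table 2]:*

$$w(1,2)=8,\quad w(2,3)=6,\quad w(1,3)=2,\quad w(2,4)=1,\quad w(3,4)=-4,\quad w(1,4)=-6.$$

*The algorithm adds $\{1,2\}$, $\{2,3\}$ and $\{2,4\}$. Let the competitor $q$ be the chain $4\to3\to1\to2$, so that $4\prec3\prec1\prec2$. Table 1 lists the payments. As the second row shows, the node paid need not lie on the added edge.*

Table 1: Payments in Example 1

| Edge added | Blocks merged | Node $j$ paid | Payment | $w(q[j],j)$ |
|---|---|---|---|---|
| $\{1,2\}$ | $\{1\},\{2\}$ | 2 | 8 | 8 |
| $\{2,3\}$ | $\{1,2\},\{3\}$ | 1 | 6 | 2 |
| $\{2,4\}$ | $\{1,2,3\},\{4\}$ | 3 | 1 | $-4$ |

## 3 DISCUSSION ASSUMING DENDROID DISTRIBUTIONS

### 3.1 THE DESCRIPTION LENGTH

Node $j$ now represents an attribute $x^{(j)}$ with $\alpha_j$ possible values. We add a constant attribute $x^{(0)}$, with $\alpha_0=1$. A model $q$ specifies the Dendroid distributions

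$$P(x^{(1)},\dots,x^{(R)})=\prod_{j=1}^R p\bigl(x^{(j)}\mid x^{(q[j])}\bigr). \tag{3}$$

These are the distributions of [1, Eq. (26)], with relabeling of the nodes permitted as in [1, Section 3.1]. In particular, they include the $R!$ models belonging to any one fixed labeling.

Fix $n\geq1$ records. Let $\hat p_j(x)$ be the relative frequency of $x^{(j)}=x$, and let $\hat p_{ij}(s,x)$ be that of $(x^{(i)},x^{(j)})=(s,x)$. The empirical conditional entropy and mutual information are

$$H(j|i)=-\sum_{s,x}\hat p_{ij}(s,x)\log\frac{\hat p_{ij}(s,x)}{\hat p_i(s)},\qquad
I(i,j)=\sum_{s,x}\hat p_{ij}(s,x)\log\frac{\hat p_{ij}(s,x)}{\hat p_i(s)\hat p_j(x)}, \tag{4}$$

where the sums run over the pairs with $\hat p_{ij}(s,x)>0$. The quantities in (1) are

$$\mathcal H(q)=n\sum_{j=1}^R H(j|q[j]),\qquad k(q)=\sum_{j=1}^R(\alpha_j-1)\alpha_{q[j]}.$$

We allow any real number $c$ in place of $\log n$, and put

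$$l_c(q)=\sum_{j=1}^R\Bigl\{nH(j|q[j])+\frac c2(\alpha_j-1)\alpha_{q[j]}\Bigr\}. \tag{5}$$

For $c=\log n$, this is the description length minimized in [1, Theorem 8], apart from an additive constant common to all models.

### 3.2 THE MAIN THEOREM

**Theorem 2 (Suzuki [1, Theorem 8] for $c=\log n$)** *For any $n\ge 1$ records and any real $c$, run Algorithm 1 with the weights*

$$w(i,j)=I(i,j)-\frac{c}{2n}(\alpha_i-1)(\alpha_j-1). \tag{6}$$

*Its output $T$ is the edge set of a model, and every model with edge set $T$ minimizes $l_c$ over all models.*

(Appendix B contains the proof.)

Thus neither the breaking of ties nor the choice of roots affects the description length attained. The value $c=\log n$ gives MDL, $c=2$ with natural logarithms gives Akaike's criterion, and $c=0$ gives maximum likelihood.

## 4 Concluding Remarks

We have obtained Suzuki's theorem from two facts about a single attribute:

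- its parent shortens its description by $n$ times the weight of the edge between them; and
- the algorithm pays it at least that weight.

Only the first fact involves the data. The argument therefore applies unchanged to any criterion equal to a constant minus a sum of symmetric edge weights, such as the Gaussian criterion of [4] and the Bayesian criterion of [5].

## Appendix A Proof of Theorem 1

Fix a model $q$ and an order $\prec$ as in Definition 1. Call the earliest node of a block its *leader*. Initially every node is a leader. When an edge is added to $T$, exactly one node loses this status, and loses it permanently: the later of the leaders of the two merged blocks. Pay that node the weight of the edge. Let $b_j$ be the payment to $j$, with $b_j=0$ if $j$ is never paid. Then $b_j\ge0$ and $\sum_j b_j=w(T)$.

We claim that

$$w(q[j],j)\le b_j\qquad\text{for every } j\in V. \tag{A.1}$$

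This is clear if $w(q[j],j)\le0$. Otherwise the pair $\{q[j],j\}$ is on the list. Once it has been examined, whether or not it was added, $j$ shares a block with $q[j]\prec j$ and so is no longer a leader. Hence $j$ was paid the weight of this pair or of one listed before it. The list is nonincreasing, so (A.1) holds. Summing over $j$ and using (2) gives $w(E(q))\le w(T)$.

It remains to represent $T$ as a model. The blocks are always the connected components of $(V,T)$, and each added edge joins two of them, so $T$ is a forest. Choose a root in each tree. Let $q^*[j]$ be the parent of $j$, or $0$ if $j$ is a root. Ordering the nodes by depth, with ties broken arbitrarily, shows that $q^*$ is a model, and $E(q^*)=T$. ∎

## Appendix B Proof of Theorem 2

The weights (6) are symmetric, and the same formula gives $w(0,j)=0$. By (4), $H(j|i)=H(j|0)-I(i,j)$. Also, $(\alpha_j-1)\alpha_i=(\alpha_j-1)+(\alpha_i-1)(\alpha_j-1)$. Substituting both identities into (5) with $i=q[j]$, and using (2), we get

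$$l_c(q)=\sum_{j=1}^R\Bigl\{nH(j|0)+\frac c2(\alpha_j-1)\Bigr\}-n\,w(E(q)). \tag{B.1}$$

The sum on the right does not depend on $q$. By Theorem 1, models with edge set $T$ exist and maximize $w(E(q))$. They therefore minimize $l_c$. ∎
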